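\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm,a4wide}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Branching diffusions and the adversarial bandit]{Branching diffusions and the minimax regret of the adversarial bandit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The minimax regret of the adversarial bandit with $d$ arms, $T$ rounds, and an oblivious adversary has order $\sqrt{dT}$, but its leading constant is unknown. We study it with a continuous-time model in which every arm carries a branching diffusion. The model suggests two candidates for the constant, $1/2$ and $1/\sqrt2$, and we prove that neither is correct. For many arms and long horizons, the minimax regret lies between $0.529\sqrt{dT}$ and $(1/\sqrt2-\eps_0)\sqrt{dT}$, where $\eps_0>0$ is an absolute constant. The best published upper bound is $\sqrt{2dT}$.
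\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

In the adversarial bandit problem, a table of rewards $r_{t,a}\in[0,1]$ is fixed before the game. In each of $T$ rounds, the learner plays an arm $a_t\in\{1,\ldots,d\}$ and sees only its reward. The minimax regret is
\[
R_{d,T}=\inf_{\text{learner}}\ \sup_{r}\ \max_a\ \E\sum_{t=1}^T (r_{t,a}-r_{t,a_t}).
\]

Ying \cite{ying} modeled the importance-weighted reward estimates by a stochastic differential equation (SDE) and recovered the bound $\sqrt{2Td\ln d}$ from It\^o's lemma. This raises the question of what a continuous-time model can say about the true size of $R_{d,T}$.

Here we replace that SDE with a branching diffusion, under which the regret becomes an exponential waiting time for discovering the best arm. Two candidates for the constant in front of $\sqrt{dT}$ then appear. Planting one good arm, with the best time-dependent gap, gives $1/2$. Balancing the waiting time against the cost of exploration gives $1/\sqrt2$. Our main result rules out both: there is $\eps_0>0$ such that, for every sufficiently large $d$,
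\begin{equation}\label{eq:main}
0.529\le\liminf_{T\to\infty}\frac{R_{d,T}}{\sqrt{dT}}\le\limsup_{T\to\infty}\frac{R_{d,T}}{\sqrt{dT}}\le\frac1{\sqrt2}-\eps_0 .
\end{equation}
The proof rests on three observations.
\begin{itemize}
\item The branching diffusion can be realized in discrete time on an arbitrary table.
\item The learner can observe its own regret, up to a shift that it cannot influence, by watching one random arm. Reacting to this signal beats $1/\sqrt2$.
\item The threat of a second planted arm makes the learner pay even after it has found the first. This beats $1/2$.
\end{itemize}

{\bf Related work.} The order $\sqrt{dT}$ was established in \cite{auer,audibert}. The best published upper bound that we know is $\sqrt{2dT}$ \cite[Theorem 6]{ls}; see \cite{zl,lg} for explicit algorithms. The standard lower bounds have constants $1/20$ \cite{auer} and about $0.136$ \cite[Theorem 6.11]{cbl}. Thus \eqref{eq:main} reduces the ratio between the two sides from about $10$ to less than $1.34$. Other continuous-time treatments of bandits include \cite{kk,bez}. Obliviousness has recently been exploited for switching regret \cite{zhang}.

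Several ingredients are borrowed. The diffusion is Feller's \cite{feller}, and the discovery rate is a time-dependent form of Haldane's rule for the survival of a mutant \cite{haldane}. The trade-off between the regret to a favored arm and to the other arms is studied in \cite{pareto}, and linear updates for bandits in \cite{zm}. Our reference policy combines specialists \cite{fssw} with implicit exploration \cite{neu}. The lower bound uses a change of measure, as in \cite{auer,gms}.

{\bf Contents.} Section \ref{sec:branching} explains the continuous-time model. Section \ref{sec:algorithm} turns it into a discrete-time algorithm. Sections \ref{sec:upper} and \ref{sec:lower} prove the two sides of \eqref{eq:main}, and Section \ref{sec:disc} lists what remains open.

\section{Branching diffusion}\label{sec:branching}

From now on, the rewards are rescaled to $[-1,1]$, which doubles the regret. Put
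\[
U=\sqrt{dT},\qquad W=1/\sqrt2 .
\]
The two candidates become $U$ and $\sqrt2\,U$. The SDE calculation below is motivation. Only Lemma \ref{lem:payoff} is used in the proofs.

{\bf Continuous-time model.} The learner keeps a short \emph{list} of arms and a \emph{reference} policy that competes with them. Let $Z(t)$ be the cumulative lead of an unlisted arm over the reference. The arm has a mass $X\ge0$ and is played with probability $X/H$, where $H\ll U$ and
\begin{equation}\label{eq:sde}
dX=\frac XH\,dZ+\sqrt{\frac XH}\,d\omega+\frac\rho U\,dt
\end{equation}
for a Brownian motion $\omega$. The arm is listed when $X$ reaches a cap. The first two terms are the learner's gain from playing the arm instead of the reference. Since $X\ge0$, all arms together cost no more than the total immigration $\rho U$.

The noise $\omega$ does not affect $Z$. One may therefore fix the path of $Z$ and solve
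\[
H\,d\ln\lambda=-dZ+\tfrac12\lambda\,dt
\]
backward in time. It\^o's lemma shows that $\exp(-\lambda X+\frac\rho U\int\lambda\,dt)$ is a martingale, and $\int\lambda\,dt\approx2Z$. So the arm remains unlisted with probability at most about $e^{-2\rho Z/U}$. The regret is at most about $(\rho+\frac1{2\rho})U$, which equals $\sqrt2\,U$ at the best rate $\rho=W$.

\begin{remark}
For a rarely played arm, the SDE of \cite{ying} also takes the form \eqref{eq:sde} after a change of variables. There the immigration is the It\^o correction $1/(2H)$. Here it is a free parameter and is much smaller.
\end{remark}

{\bf Observing the regret.} List a random arm, the \emph{pilot}, from the start. Let $GU$ be the lead of the best arm over the pilot at time $T/2$. This number is unknown, but it does not depend on the play. The lead of the pilot over the reference is $Z-GU$, and it can be measured. A large value suggests that the best arm is still unlisted. In the second half, we therefore use the rate $W(1+\varphi/2)$, where $\varphi$ is evaluated at $Z/U-G$ and
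\[
\varphi(y)=\min(1,e^{4y/W}).
\]
In units of $U$, this costs an extra $W\varphi/4$ and reduces the remaining wait to at most $W(1-\varphi/3)$. If $\chi$ indicates that the best arm is still unlisted, the quantity to control is
\[
\Phi_G(y,\chi)=y+\frac W4\varphi(y-G)+W\chi\Big(1-\frac13\varphi(y-G)\Big).
\]
It is increasing in $\chi\in\{0,1\}$, and increasing and $2$-Lipschitz in $y$. We allow $G=\infty$, with $\varphi(-\infty)=0$.

\begin{lemma}\label{lem:payoff}
Let $\Lambda\ge0$, and let the random variables $\zeta\in[0,\Lambda]$ and $\chi\in\{0,1\}$ satisfy $\chi\le\one\{\zeta=\Lambda\}$. Suppose that $\eps\in[0,1]$ and $\P(\zeta\ge y)\le e^{\eps-(1/W-\eps)y}$ for $0<y\le\Lambda$. Then, uniformly in $\Lambda$ and $G$,
\[
\E\,\Phi_G(\zeta\wedge G,\chi)_+\le W-\frac W{12}e^{-4G_+/W}+O(\eps).
\]
\end{lemma}
\begin{proof}
If $G<0$, then $\Phi_G(G,\chi)\le11W/12$. Otherwise, replace $\zeta$ and $\Lambda$ by their minima with $G$, so that $\Lambda\le G$. Integration against the tail bound gives, up to $O(\eps)$, the upper bound
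\[
\frac W4e^{-4G/W}+\int_0^\Lambda\big(1+e^{4(y-G)/W}\big)e^{-y/W}dy+W\Big(1-\frac13e^{4(\Lambda-G)/W}\Big)e^{-\Lambda/W}.
\]
All terms containing $\Lambda$ cancel, and $W-\frac W{12}e^{-4G/W}$ remains.
\end{proof}

The gain fades when $G$ is large for most pilots. In that case most arms are far behind, and Section \ref{sec:upper} saves by exploring them less.

\section{Population algorithm}\label{sec:algorithm}

We write $o(1)$ for a quantity that vanishes when first $T\to\infty$ and then $d\to\infty$, uniformly over tables and arms. In particular, $d$ is always large, and $T$ is large in terms of $d$. The algorithm has a constant parameter $K\ge30$. We write $\delta(K)$ for a quantity that depends only on $K$ and vanishes as $K\to\infty$. It may change from line to line.

{\bf Discrete-time algorithm.} Set $T_1=\lfloor T/2\rfloor$ and
\[
f=d^{-1/25},\quad H=fU,\quad C=f^{-4}U/d,\quad q=f^{15},\quad h=T^{1/4},\quad w=K^{-3/2}.
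\]
The algorithm maintains the following objects.
\begin{itemize}
\item A list, which initially contains only a uniformly random pilot.
\item A set of \emph{active} arms, initially all arms. Its size in round $t$ is $n_t$, and $g_t=1-3f-wn_t/d$.
\item Masses $X_i\ge0$ with sum $S$. Listed arms have mass zero. Unlisted arms start with a \emph{seed} of mass $x_0=f^3H/d$. Each mass has a \emph{mark} $\bar X_i$, initially equal to $X_i$.
\item A random set $Q$ that contains each arm independently with probability $q$.
\item A \emph{bonus} $B_t$, initially zero, and the \emph{level} $\Theta_t=\sum_{s\le t}\hat b_s+B_t$, with $\hat b_s$ defined below.
\item Experts, each created with weight $1$. One expert plays a uniformly random active arm, or arm $1$ if there is none. An expert that always plays $i$ is created when $i$ is listed, and another one at time $T_1$ if $i$ is on the list then.
\end{itemize}
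Let $\pi$ be the normalized weights. To \emph{play the reference} is to follow an expert drawn from $\pi$. Its conditional mean reward in round $t$ is $b_t$.

In each round, at most one of the following moves is chosen, with the stated probabilities. Whenever no arm is prescribed, the learner plays the reference.
\begin{enumerate}
\item \emph{Reference update}, probability $f$. Follow an expert $j\sim\pi$, receive $r$, and put $\ell=(1-r)/2$. Divide the weight of $j$ by $1+\eta\ell/\pi_j$, where $\eta=1/(f^2U)$. Then rescale all weights to restore their sum. Set $\hat b_t=1-2\ell/f$ in such a round and $\hat b_t=1$ in all others. Thus $\hat b_t$ has conditional mean $b_t$, and $|\hat b_t|\le2/f$.
\item \emph{Test} of $i$, probability $w/d$ for each active $i$. Play $i$. Let $D_i(t)$ be $d/w$ times the total reward of these tests, minus $\Theta_t$.
\item \emph{Watch}, probability $f$. Play the pilot. Let $D(t)$ be $1/f$ times the total reward of these moves, minus $\Theta_t$. The watch is abandoned once $D(t)\le-K'U$, where $K'$ is drawn at the start uniformly from $[f^{-1/2},2f^{-1/2}]$.
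\item \emph{Probe slot} of $i$, probability $f/d$ for each $i$. If no probe of $i$ is running, start one with score $0$ with probability $d/U$. If one is now running, toss a fair coin. Either play $i$ and add the reward to the score, or play the reference and subtract the reward. The probe ends when its score is negative, or when it is at least $C$, which is a \emph{success}.
\item \emph{Population pull} of $i$, probability $X_i/H$. Play $i$.
\item \emph{Bet} on $i$, probability $f(1-\bar X_i/C)X_i/H$. Play $i$ and ignore the observation.
\end{enumerate}
The round ends with four steps.
\begin{enumerate}
\item[(a)] For each unlisted $i$, put $\Delta_i=r_{t,i}\one\{\text{population pull of }i\}-X_i\hat b_t/H$ and replace $X_i$ by $(X_i+\Delta_i)_+$. With probability $\rho_i/(hU)$, add an \emph{immigrant} of mass $h$.
\item[(b)] Take the \emph{census} $\hat S=q^{-1}\sum_{i\in Q}X_i$. It \emph{fails} if $|\hat S-S|>f^2H$. If it does not fail and $\hat S\ge(g_t-4f)H$, then \emph{harvest}: multiply all masses by $e^{-f}$, add $fH$ to the bonus, and draw a new $Q$.
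\item[(c)] Deactivate each active arm with $|D_i(t)|\ge KU$, and add a seed to it if it is unlisted. If $t=T_1$, add a seed to every unlisted arm.
\item[(d)] List each arm with $X_i\ge C$ or a successful probe, and set its mass to zero. For each $i$ with $|X_i-\bar X_i|\ge H/d^3$, \emph{renew} the mark by setting $\bar X_i=X_i$.
\end{enumerate}
All immigration rates $\rho_i$ lie in $[1/10,5]$. Up to time $T_1$, they equal a constant $\rho$. Afterwards they equal numbers $\rho_i'$, chosen from the watch and the active set at time $T_1$. Their average is $\bar\rho'$.

The algorithm \emph{stops} after the first round $\tau$ in which the census fails, the list reaches size $f^3d$, or the bonus reaches $f^{-1/2}U$. Call this event $\cS$, and let $\cS_1\subset\cS$ be the event of stopping for one of the first two reasons. After stopping, the learner uses a policy with regret at most $3U$, which exists by the bound $R_{d,T}\le\sqrt{2dT}$ of \cite{ls}. We set $\tau=T$ outside $\cS$, and $\bar\rho'=0$ if $\tau\le T_1$. At most $f^{-3}$ sets $Q$ are used.

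The probabilities above are admissible because $S\le(g_t-3f)H$ at the start of every round $t\le\tau$. Indeed, $g_t\ge1/2$ is nondecreasing, and step (a) changes $S$ by $O(dh)$. After step (b), $S\le(g_t-3f-f/4)H$, with or without a harvest, unless the census fails. Step (c) adds at most $2f^3H$.

\begin{remark}
Move (5) and step (a) discretize \eqref{eq:sde}, and the other parts handle irregular tables. Harvests keep the population within capacity. They use a census so that a given arm is unlikely to affect them. Bets pay for census failures, tests control the bonus, and probes catch very large leads.
\end{remark}

{\bf Reward of the learner.} The reference competes with every expert from the time of its creation.

\begin{lemma}\label{lem:ref}
There is a random variable $\Xi\ge0$ with $\E\,\Xi=o(1)U$ that has the following property. If expert $j$ is created at time $s$ and has conditional mean rewards $\bar r_{u,j}$, then $\sum_{u=s+1}^t(\bar r_{u,j}-\hat b_u)\le\Xi$ for $s\le t\le\tau$.
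\end{lemma}
\begin{proof}
At most $N=3f^3d$ experts are used, so no weight exceeds $N$. In an update that draws $J$, the logarithm of the rescaling factor is at least $\eta\ell\pi_J/(\pi_J+\eta\ell)\ge\eta\ell-\eta^2/\pi_J$. Summing over the updates in $(s,t]$ gives
\[
\eta\sum\ell\le\ln N+\eta^2\sum\frac1{\pi_J}+\sum\ln\Big(1+\frac{\eta\ell\,\one\{J=j\}}{\pi_j}\Big).
\]
Subtract $\eta f\sum_u(1-\bar r_{u,j})/2$ from the last sum. The exponential of the result is a supermartingale, so the running maximum $\xi_j$ of the result satisfies $\P(\xi_j\ge y)\le e^{-y}$. Take
\[
\Xi=\frac2{\eta f}\Big(\ln N+\max_j\xi_j+\eta^2\sum_{\text{all updates}}\frac1{\pi_J}\Big).
\]
Its mean is at most $\frac2{\eta f}(2\ln N+1+\eta^2fNT)=O(fU\ln d)$.
\end{proof}

The learner collects the level minus the immigration, with a large surplus on $\cS_1$.

\begin{lemma}\label{lem:reward}
The reward up to time $\tau$ satisfies
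\[
\frac1U\,\E\Big[\sum_{t\le\tau}r_{t,a_t}-\Theta_\tau\Big]\ge-\frac{\rho+\E\bar\rho'}2+\frac{\P(\cS_1)}f-\delta(K)-o(1).
\]
\end{lemma}
\begin{proof}
Since $\E\sum_{t\le\tau}\hat b_t=\E\sum_{t\le\tau}b_t$, it suffices to add up the expected gains of moves (2)--(6) over the reference and compare them with $\E B_\tau$.

Population pulls gain $\E\sum_{t,i}\Delta_i$. This is at least the expected mass removed by harvests and listings, minus the expected mass added. Immigrants add at most $(\rho+\E\bar\rho'+o(1))U/2$. Seeds add at most $3f^3H$. Taking a positive part adds at most $1$, and does so at most once per immigrant or seed. This contributes $O(U/h+d)$.

Tests of $i$ gain $w/d$ times the expectation of $D_i+B$ in the last active round of $i$. Since $|D_i|\le2KU$ then, the terms $D_i$ cost at most $2wKU=2K^{-1/2}U$ in total. A harvest in round $t$ removes mass at least $(g_t-6f)fH$, and it contributes $(wn_t/d)fH$ to the gain of the tests. These amounts add up to at least $(1-9f)B_\tau\ge B_\tau-O(\sqrt f)U$. The same calculation shows that the watch costs $O(\sqrt f)U$.

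Probes gain the expected sum of their final scores. Every score is at least $-1$, and the expected number of probes is at most $fU$. Each listed arm other than the pilot has thus contributed at least $C$, through its mass or its score. A full list contributes at least $(f^3d-1)C=U/f-C$.

Bets gain $f\,\E\sum_{t,i}(1-\bar X_i/C)\Delta_i$. With $\Psi(x)=x-x^2/(2C)$, which is nonnegative on $[0,C]$,
\[
(1-x/C)(x'-x)=\Psi(x')-\Psi(x)+(x'-x)^2/(2C).
\]
Apply this between consecutive marks, and note that $\Delta_i$ is at least the change of $X_i$ minus the mass added. If $m$ is the total number of renewals, the bets gain at least
\[
\frac{fH^2}{2Cd^6}\,\E m-O(fU)\ge\frac Uf\,\P(m\ge d^7)-O(fU).
\]

It remains to show that a census failure with $m<d^7$ has probability $o(1)f$. At a census, each mass is within $2H/d^3$ of its mark. A failure therefore implies
\begin{equation}\label{eq:census}
\Big|\sum_i\big(q^{-1}\one\{i\in Q\}-1\big)\bar X_i\Big|\ge f^2H/2 .
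\end{equation}
From the moment a set $Q$ is drawn, consider the run continued without step (b), for as long as $S\le(g_t-3f)H$. This run is independent of $Q$, and it agrees with the actual run while $Q$ is in use. Its mark vectors have entries at most $C$ and sum at most $2H$. Since $C/q=f^5H$, Bernstein's inequality bounds the probability of \eqref{eq:census} by $2e^{-1/(20f)}$ for each such vector. A union bound over the first $d^7$ vectors and the $f^{-3}$ sets completes the proof.
\end{proof}

{\bf Discovery of an arm.} Fix an arm $a$. Put $Z_t=\sum_{s\le t}r_{s,a}-\Theta_t$, and let $\sigma\le\infty$ be the time at which $a$ is deactivated. Say that $a$ is \emph{hidden at $t$} if, after round $t$, it is unlisted and the algorithm has not stopped. Define
\[
\zeta_s=\max\{(Z_t-Z_s)/U:\ t\ge s,\ a\text{ hidden at }t\},\qquad \Omega=\max_s\zeta_s,
\]
where an empty maximum is zero. In one round, $Z$ increases by at most $3/f$. If $a$ is listed at time $s$, or if $s=T_1$ and $a$ is already listed, Lemma \ref{lem:ref} gives
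\begin{equation}\label{eq:listed}
Z_t-Z_s\le\Xi-(B_t-B_s),\qquad s\le t\le\tau .
\end{equation}

We next separate the randomness of $a$ from the rest. Choose the move of each round in two stages. The first stage decides among moves (1)--(4) and the population pulls of arms other than $a$. With the remaining probability $F_t=g_t-\sum_{i\ne a}X_i/H\ge3f$, the round is \emph{free}, and a second stage decides among the other moves. Let $\cG$ be generated by all the randomness except the second stages, the immigrants of $a$, and the decisions to start probes of $a$.

The \emph{shadow run} is the run in which $a$ has no mass and no probes. It ignores census failures and halts instead if $S>(g_t-3f)H$ at the start of a round. It is $\cG$-measurable, and we write $Z^\circ$ for its version of $Z$. If $a$ lies in none of the sets $Q$, then the two runs agree while $a$ is hidden, apart from the mass, mark, and probes of $a$.

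\begin{lemma}\label{lem:discovery}
There is an event $\A$ with $\E[(1+\Omega)\one_{\A^c}]=o(1)$, on which $a$ lies in no set $Q$, such that the following holds. Let $s$ be $0$, $T_1$, or the value of $\sigma$ in the shadow run. Let $t\ge s$ be a $\cG$-measurable time with $y=(Z^\circ_t-Z^\circ_s)/U\ge0$. If the shadow run prescribes a rate at least $\rho_*\in[1/10,5]$ for $a$ throughout $(s,t]$, then
\begin{equation}\label{eq:hazard}
\P(\A,\ a\text{ hidden at }t\mid\cG)\le\P(a\text{ hidden at }s\mid\cG)\,e^{o(1)-(2\rho_*-o(1))y}.
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1: a crude bound.} In this step, condition on everything except the decisions to start probes of $a$. Consider the run without these probes, and the walk formed by the score increments offered in all probe slots of $a$. Its steps have size at most $1$.

For an integer $j\ge1$, take the first time at which the walk has risen by at least $C+j$ from an earlier value $v$. The last preceding times at which it is at most $v,v+1,\ldots,v+j-1$ are distinct. A probe that is running or starts in the slot after any of them succeeds. Hence $a$ stays hidden through this rise with probability at most $(1-d/U)^j$. The largest rise while $a$ is hidden therefore has $L^2$ norm $O(C)$.

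The walk multiplied by $2d/f$ differs from $\sum_u(r_{u,a}-\hat b_u)$ by a martingale of variance $O(U^2/f)$. Since the bonus is nondecreasing, Doob's inequality gives $\|\Omega\|_2=O(f^{-5})$.

\emph{Step 2: the event $\A$.} In the shadow run, put $c_u=\one\{u\text{ free}\}/F_u$. It has conditional mean $1$ and is at most $1/(3f)$. Draw all sets $Q$ in advance. Let $\A$ be the event that $\Omega\le d$ and that the following $\cG$-measurable conditions hold:
\begin{itemize}
\item $a$ lies in no set $Q$;
\item $|\sum_{u\le v}(c_u-1)r_{u,a}|\le fU$ for all $v$;
\item the average of $c_u$ over any $\lceil h\rceil$ consecutive rounds is at most $1+f$.
\end{itemize}
The first condition fails with probability $O(f^{-3}q)=O(f^{12})$. By Step 1 and the inequalities of Doob and Azuma, the other requirements fail with smaller probability. Cauchy--Schwarz now gives $\E[(1+\Omega)\one_{\A^c}]=O(f)$.

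\emph{Step 3: the backward equation.} Condition on $\cG$. We may assume that the three conditions hold and that $Z^\circ$ has no rise larger than $dU$ up to time $t$. Otherwise the left side of \eqref{eq:hazard} is zero. Let $\kappa_u=f$ if the shadow run harvests in round $u$, and $\kappa_u=0$ if not. Starting from $\lambda_t=f/C$, define
\[
\mu_u=e^{-\kappa_u}\lambda_u,\qquad \lambda_{u-1}=\mu_u(1+\nu_u),\qquad \nu_u=\frac{c_ur_{u,a}-\hat b_u-\frac{1+f}2c_u\mu_u}H .
\]
Backward induction gives $|\nu_u|\le4/(fH)$ and
\[
0<\lambda_u\le\lambda_t\,e^{(Z^\circ_t-Z^\circ_u+2fU)/H}=O_d(T^{-1/2}).
\]
In particular, $h\mu_u\to0$ uniformly as $T\to\infty$.

If $a$ is hidden at $u$, its mass satisfies
\[
X_a(u)\ge e^{-\kappa_u}\big(X_a(u-1)(1-\hat b_u/H)+r_{u,a}I+hI'\big).
\]
Given $\cG$ and the past, $I$ and $I'$ are independent indicators. The mean of $I$ is $c_uX_a(u-1)/H$, and that of $I'$ is at least $\rho_*/(hU)$. For large $T$, we have $e^{-\mu_ur}\le1-\mu_ur+\frac{1+f}2\mu_u^2$ when $|r|\le1$, and $1-e^{-h\mu_u}\ge(1-f)h\mu_u$. It follows that
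\[
\one\{a\text{ hidden at }u\}\exp\Big(-\lambda_uX_a(u)+\frac{(1-f)\rho_*}U\sum_{s<v\le u}\mu_v\Big)
\]
is a supermartingale. While $a$ is hidden, $X_a(s)\ge x_0$ and $X_a(t)<C$. Hence
\begin{equation}\label{eq:super}
\P(a\text{ hidden at }t\mid\cG)\le\P(a\text{ hidden at }s\mid\cG)\exp\Big(f-\lambda_sx_0-\frac{(1-f)\rho_*}U\sum_{s<u\le t}\mu_u\Big).
\end{equation}

\emph{Step 4: summation.} Put $\vartheta=\lambda_s/\lambda_t$. Using $\ln(1+\nu)\ge\nu-\nu^2$ and $\sum\nu_u^2\le16/(f^4d)$, we get
\[
\frac{1+f}2\sum_{s<u\le t}c_u\mu_u\ge(y-3f)U-H\ln\vartheta .
\]
Split $(s,t]$ into windows of length $\lceil h\rceil$. On a window without a harvest, $\mu_u$ varies by a factor that tends to $1$ as $T\to\infty$. At most $f^{-3}+1$ windows are incomplete or contain a harvest, and they contribute $O_d(T^{-1/4})$. Therefore $\sum c_u\mu_u\le(1+2f)\sum\mu_u+1$. Since $\lambda_tx_0=f^9$, the exponent in \eqref{eq:super} is at most
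\[
O(f)-\gamma y+\gamma f\ln\vartheta-f^9\vartheta,\qquad\text{where }\gamma=2\rho_*(1-O(f)).
\]
The last two terms together are at most $O(f\ln d)$ for every $\vartheta>0$. This proves \eqref{eq:hazard}.
\end{proof}

Taking for $t$ the first time at which $Z^\circ$ has gained $yU$ turns \eqref{eq:hazard} into a tail bound for $\zeta_s$. Since all rates are at least $1/10$,
\begin{equation}\label{eq:ui}
\E(\zeta_s-y)_+\le O(e^{-y/6})+o(1),\qquad s\in\{0,\sigma\}.
\end{equation}

{\bf Discrete-time regret bound.} Let $\chi=\one\{a\text{ hidden at }T_1\}$ and $z=\max(Z_{T_1}/U,-1)$. Let $\cE$ be the event that $\tau>T_1$ and that, up to time $T_1$, arm $a$ has not been deactivated while hidden.

\begin{theorem}\label{thm:general}
The expected regret to arm $a$, divided by $U$, is at most
\[
\frac\rho2+\E\Big[\one_\cE\Big(z+\frac{\bar\rho'}2+\frac\chi{2\rho_a'}\Big)\Big]+\delta(K)+o(1).
\]
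\end{theorem}
\begin{proof}
Put $V=Z_\tau/U+3\cdot\one_\cS-f^{-1}\one_{\cS_1}$. By Lemma \ref{lem:reward}, the regret divided by $U$ is at most $\rho/2+\E[V+\bar\rho'/2]+\delta(K)+o(1)$. Let $\cB$ be the event that the algorithm stops or that $a$ is hidden at $\sigma$. We claim that
\begin{equation}\label{eq:bad}
\E[(V+10)_+\one_\cB]\le\delta(K)+o(1).
\end{equation}
By \eqref{eq:listed}, $V\le\zeta_0+\Xi/U+4$. In view of \eqref{eq:ui}, it is enough to prove $\P(\cB,\,V>-10)\le\delta(K)+o(1)$.

Up to time $\sigma\wedge\tau$, the active set is nonempty. Consider
\[
A_t=\sum_{u\le t}\frac1{n_u}\sum_{i\text{ active in round }u}\big(D_i(u)-D_i(u-1)\big).
\]
The weights $1/n_u$ are nondecreasing and $|D_i|\le2KU$. Summation by parts for each arm gives $|A_t|\le4KU(1+\ln d)$. Also, $A_t+\Theta_t$ is the cumulative mean reward of the expert that plays a random active arm, plus a martingale $M_t$. Both $M_t$ and $D_a(t)-Z_t$ are martingales of variance at most $U^2/w=K^{3/2}U^2$.

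Thus, outside an event of probability $\delta(K)+o(1)$, we have $\Xi\le U$ and $\zeta_0,\zeta_\sigma\le K/4$, and both martingales stay within $KU/4$ of zero. Lemma \ref{lem:ref} then gives $B_{\sigma\wedge\tau}=O(KU\ln d)$. There are three cases in $\cB$.
\begin{itemize}
\item On $\cS_1$, we have $V\le K/4+5-1/f$.
\item If $a$ is hidden at $\sigma$, then $D_a(\sigma)\le KU/2$, so in fact $D_a(\sigma)\le-KU$. Hence $Z_\sigma\le-3KU/4$ and $V\le-K/2+5$.
\item Otherwise $B_\tau\ge f^{-1/2}U$. This forces $\sigma<\tau$, and $a$ is listed by time $\sigma$. By \eqref{eq:listed}, $V\le O(K\ln d)-f^{-1/2}$.
\end{itemize}
In each case $V\le-10$, which proves \eqref{eq:bad}.

Outside $\cB$, the event $\cE$ holds and \eqref{eq:listed} gives $V\le z+\zeta_{T_1}+\Xi/U+o(1)$. Since $z\ge-1$ and $\bar\rho'\le5$, we have in all cases
\[
V+\bar\rho'/2\le\one_\cE(z+\bar\rho'/2+\zeta_{T_1})+(V+10)_+\one_\cB+\Xi/U+o(1).
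\]
When $\chi=1$ and $a$ lies in no set $Q$, the shadow run determines both $\cE$ and $\rho_a'$. Integrating \eqref{eq:hazard} with $s=T_1$ therefore gives $\E[\one_\cE\zeta_{T_1}]\le\E[\one_\cE\chi/(2\rho_a')]+o(1)$.
\end{proof}

\section{Upper bound}\label{sec:upper}

{\bf Two choices of rates.} We use the population algorithm in two ways.
\begin{itemize}
\item Algorithm I takes $\rho=W$ and $\rho_i'=W(1+\hat\varphi/2)$ for all $i$. Here $\hat\varphi=\varphi(D(T_1)/U)$, or $\hat\varphi=0$ if the watch has been abandoned.
\item Algorithm II takes $\rho=1$. It sets $\rho_i'=5$ for the arms that are still active after round $T_1$, and $\rho_i'=1/10$ for the others.
\end{itemize}

{\bf Regret bound.} A random choice between the two is better than $\sqrt2\,U$ on every table.

\begin{theorem}\label{thm:upper}
There is $\eps_0>0$ such that $\limsup_{T\to\infty}R_{d,T}/\sqrt{dT}\le1/\sqrt2-\eps_0$ for all sufficiently large $d$.
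\end{theorem}
\begin{proof}
Fix a table and an arm $a$. For each arm $i$, define
\[
G_i(t)=\frac1U\sum_{s\le t}(r_{s,a}-r_{s,i}),\qquad G_i^*=\max_{0\le t\le T_1}G_i(t).
\]
Let $\theta(M)$ be the fraction of arms with $G_i^*\le M$. Let $\zeta$ be defined like $\zeta_0$, but with $t\le T_1$. By \eqref{eq:listed}, on $\cE$,
\begin{equation}\label{eq:firsthalf}
\max_{t\le T_1}Z_t/U\le\zeta+\Xi/U+o(1).
\end{equation}
Call an event \emph{negligible} if its probability is at most $\delta(K)+o(1)$. By \eqref{eq:ui}, the right side of \eqref{eq:firsthalf} exceeds $K$ only on a negligible event.

\emph{Algorithm I.} By Theorem \ref{thm:general}, its regret divided by $U$ is at most
\[
W+\E[\one_\cE Y]+\delta(K)+o(1),\qquad Y=z+\frac W4\hat\varphi+W\chi\Big(1-\frac{\hat\varphi}3\Big).
\]
Changing $\hat\varphi$ on a negligible event affects only the error term. Condition on the pilot $i$ and on $K'$. With probability $1-o(1)$, we have $|G_i^*-K'|>3K$, and $D(t)/U$ stays within $f$ of $Z_t/U-G_i(t)$ for as long as the watch lasts. We now work on $\cE$ and discard negligible events.

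If $G_i^*>K'+3K$, the watch is abandoned and $\hat\varphi=0$. In this case put $G=\infty$.

If $G_i^*<K'-3K$, put $G=G_i(T_1)$. The watch can then be abandoned only if $Z_t\le-2KU$ for some $t\le T_1$. When $\chi=1$, this is impossible, because $a$ is still active and $D_a$ stays within $KU/4$ of $Z$. When $\chi=0$, the variable $Y$ is increasing in $\hat\varphi$.

In both cases we may replace $\hat\varphi$ by $\varphi(Z_{T_1}/U-G)$ in an upper bound. Since the pilot is listed from the start, Lemma \ref{lem:ref} gives $Z_{T_1}\le GU+\Xi$. Also, $Y<0$ if $Z_{T_1}<-U$. Together with \eqref{eq:firsthalf} and the monotonicity of $\Phi_G$, this yields
\[
Y\le\Phi_G(\zeta\wedge G,\chi)_++2\Xi/U+o(1).
\]

Set $\zeta$ and $\chi$ to zero outside $\A$, which costs $o(1)$. Given $\cG$, let $\Lambda$ be the maximum of $Z_t^\circ/U$ over the times $t\le T_1$ of the shadow run. Then $\zeta\le\Lambda$, with equality if $\chi=1$. Lemma \ref{lem:discovery} supplies the tail bound required by Lemma \ref{lem:payoff}, since $2\rho=1/W$. Averaging over the pilot, we obtain for every fixed $M$
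\begin{equation}\label{eq:I}
\frac{\text{regret of I}}U\le\sqrt2-\frac W{12}e^{-4M/W}\theta(M)+\delta(K)+o(1).
\end{equation}

\emph{Algorithm II.} Lemma \ref{lem:discovery} and \eqref{eq:firsthalf} give $\E[\one_\cE z]\le1/2+o(1)$. On $\cE\cap\{\chi=1\}$, arm $a$ is active, so $1/(2\rho_a')=1/10$.

While an arm $i$ is active, $D_i(t)$ equals $Z_t-UG_i(t)$ plus a martingale of variance at most $K^{3/2}U^2$. If $G_i^*>3K$, the event that $\cE$ holds and $i$ is still active after round $T_1$ is therefore negligible. Hence $\E[\one_\cE\bar\rho']\le1/10+5\theta(3K)+\delta(K)+o(1)$, and Theorem \ref{thm:general} gives
\begin{equation}\label{eq:II}
\frac{\text{regret of II}}U\le1.15+2.5\,\theta(3K)+\delta(K)+o(1).
\end{equation}

\emph{The mixture.} Choose $K_2$ so that $\delta(K_2)\le0.05$ in \eqref{eq:II}, and put $M=3K_2$. Define $\eps\in(0,1)$ by
\[
2.5\,\eps=(1-\eps)\frac W{12}e^{-4M/W}.
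\]
Then choose $K_1$ so that $\delta(K_1)\le\eps/10$ in \eqref{eq:I}. With probability $\eps$, run Algorithm II with $K_2$. Otherwise, run Algorithm I with $K_1$. The terms in $\theta(M)$ cancel, so the regret divided by $U$ is at most
\[
\sqrt2-\eps(\sqrt2-1.2)+\eps/10+o(1)\le\sqrt2-\eps/10+o(1).
\]
Returning to rewards in $[0,1]$ halves the regret, and $\eps_0=\eps/40$ works.
\end{proof}

\section{Lower bound}\label{sec:lower}

{\bf Continuous-time problem.} For $t\in[0,1)$, define two drifts $y\le x$ by
\[
y(t)=x(t)=\sqrt{\frac{1.28}{1-1.28\,t}}\quad(t<\tfrac12),\qquad
y(t)=\frac1{\sqrt{1-t}},\quad x(t)=\frac52\,y(t)\quad(t\ge\tfrac12).
\]
The rewards are independent signs. An arm with drift $y$ has mean $y(t/T)\sqrt{d/T}$ in round $t$. A uniformly random arm $i$ has drift $y$. With probability $1/4$, a second uniformly random arm $j\ne i$ has drift $x$. All other arms have mean zero. The two planted arms look alike in the first half, so a learner that has found one of them cannot tell whether it is the best.

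To make the means valid, set both drifts to zero after time $1-\eps$. The drifts are integrable, and this changes the functional $J$ below by $O(\sqrt\eps)$. We let $\eps\to0$ last and omit it from the notation.

{\bf Change of measure.} The next lemma limits how quickly a planted arm can be found.

\begin{lemma}\label{lem:lr}
Suppose that the arms in a set $I$ with $|I|\ge d-1$ have mean zero. For a bounded drift $x$, let
\[
L_j(t)=\prod_{s\le t,\ a_s=j}\big(1+x(s/T)\sqrt{d/T}\,r_{s,j}\big).
\]
With probability $1-o(1)$, uniformly over learners, the following holds for all $t$ and all $I'\subset I$ with $|I\setminus I'|\le\sqrt d$:
\[
\frac1{|I|}\sum_{j\in I'}L_j(t)\ge\exp\Big(-\frac1{2T}\sum_{s\le t}x(s/T)^2\one\{a_s\in I\}\Big)-o(1).
\]
\end{lemma}
\begin{proof}
By Taylor expansion, $\sum_{j\in I}\ln L_j(t)$ is $d$ times the exponent on the right, plus a martingale of variance $O(d)$, plus $o(1)$. With probability $1-o(1)$, the martingale stays within $d^{3/4}$ of zero. Each $L_j$ is a nonnegative martingale, so all of them stay below $d^2$ with probability at least $1-1/d$. Omitting $\sqrt d$ arms then lowers the sum by at most $2\sqrt d\ln d$. The inequality of arithmetic and geometric means completes the proof.
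\end{proof}

{\bf Regret bound.} Two applications of the lemma reduce the bandit problem to a deterministic control problem.

\begin{theorem}\label{thm:lower}
For all sufficiently large $d$, $\liminf_{T\to\infty}R_{d,T}/\sqrt{dT}\ge0.529$.
\end{theorem}
\begin{proof}
Let $\P$ and $\E$ refer to the case in which only $i$ is planted, and put
\[
u(t)=\one\{a_{\lceil tT\rceil}\ne i\},\qquad k(t)=\frac12\int_0^tx^2u .
\]
In this case, the regret to $i$ is $U(\E\int_0^1yu+o(1))$. If $j$ is planted as well, a round in which $j$ is not played costs $(x-y+yu)\sqrt{d/T}$ against $j$. The likelihood ratio between the two cases is $L_j$. Average over $j$, and apply Lemma \ref{lem:lr} with $I'$ the set of arms other than $i$ and the arm about to be played. The Bayesian regret divided by $U$ is then at least $\E J(u)-o(1)$, where
\[
J(u)=\int_0^1\Big(\frac34\,yu+\frac14\,e^{-k}(x-y+yu)\Big)dt .
\]

Let $t_*\le1$ be the rescaled time at which $i$ has first been played more than $T/\sqrt d$ times, with $t_*=1$ if this never happens. At most $\sqrt d$ arms can be played so often. Lemma \ref{lem:lr}, applied with drift $y$ to the table without planted arms, gives
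\begin{equation}\label{eq:survival}
\P(t_*>t)\ge v(t)-o(1),\qquad v(t)=\exp\Big(-\frac12\int_0^ty^2\Big).
\end{equation}
Setting $u=1$ on $[0,t_*]$ changes $J$ by $o(1)$, so we assume this from now on.

In the first half, $v=\sqrt{1-1.28\,t}$ decreases from $1$ to $0.6$. In the second half, $v=0.6\,s$ with $s=\sqrt{2(1-t)}$. Put $\Gamma(k)=\frac34k+\frac14(1-e^{-k})$. Substitute $u\,dt=2\,dk/x^2$ and integrate by parts in the second half. This gives
\begin{equation}\label{eq:J}
\sqrt2\,J(u)=\int_{t<1/2}(2.5\,v-0.32)\,d\Gamma(k)+\int_0^1\psi(k)\,ds,\qquad \psi(k)=0.24\,k+0.08+0.67\,e^{-k}.
\end{equation}

The first integrand is positive, and $k=-\ln v$ before $t_*$. By \eqref{eq:survival}, the mean of the first integral is, up to $o(1)$, at least
\[
\int_{0.6}^1(2.5\,v-0.32)(0.75+0.25\,v)\,dv>0.6417 .
\]

The convex function $\psi$ has its minimum at $k_*=\ln(67/24)$, and $\psi(k_*)>0.5663$. In the second half and before $t_*$, we have $k=k_0(s)=\ln\frac53-\frac{25}4\ln s$. This reaches $k_*$ at $s_0=(40/67)^{4/25}$. Let $s_*$ be the value of $s$ at time $t_*$, with $s_*=1$ if $t_*<1/2$. Since $k$ is nondecreasing in time, its value at $s$ satisfies
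\[
\psi(k)\ge\psi(k_*)+\int_0^{s_0}\one\{s<p,\ s_*<p\}\,\psi'(k_0(p))\,\frac{25}{4p}\,dp .
\]
Here $\psi'(k_0(p))=0.24\,(1-(p/s_0)^{25/4})$, and $\P(s_*<p)\ge0.6\,p-o(1)$ by \eqref{eq:survival}. Up to $o(1)$, the mean of the second integral in \eqref{eq:J} therefore exceeds $\psi(k_*)$ by at least
\[
0.9\int_0^{s_0}p\,\big(1-(p/s_0)^{25/4}\big)\,dp=\frac{15}{44}\Big(\frac{40}{67}\Big)^{8/25}>0.2890 .
\]
Altogether $\sqrt2\,\E J\ge1.497-o(1)$. For rewards in $[0,1]$, the constant is $1.497/(2\sqrt2)>0.529$.
\end{proof}

\begin{remark}
Without the second arm, the same argument gives $\int_0^1yv\,dt=\int_0^1\sqrt{-(v^2)'}\,dt\le1$, with equality for $y=(1-t)^{-1/2}$. This is the origin of the candidate $1/2$.
\end{remark}

\section{Discussions}\label{sec:disc}

Theorems \ref{thm:upper} and \ref{thm:lower} place the constant of the many-armed adversarial bandit strictly between $1/2$ and $1/\sqrt2$. Two steps of the upper bound depend on obliviousness in an essential way. The potential in Lemma \ref{lem:discovery} is built from the future of the table, and the shift $G$ in Lemma \ref{lem:payoff} cannot react to a discovery.

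We have not determined the constant, and we have not shown that $R_{d,T}/\sqrt{dT}$ converges. The value of $\eps_0$ produced by the proof is extremely small, and the results concern horizons that are long in terms of $d$. Planting more arms, which separate at random times, may improve the lower bound. Letting the immigration rate respond continuously to the watch may improve the upper bound.

\end{document}
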